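# Fixed-wing aircraft path following with unknown aerodynamic characteristics, stall and wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path following controller is proposed for aircraft whose lift and drag characteristics are unknown and which fly in an unknown time-varying wind. The inputs are the thrust and the angular velocity. The measurements are position, velocity, attitude and acceleration. Apart from smoothness bounds, we assume only that the side force opposes sideslip and that an axial airflow creates no normal force. The reference motion must avoid free fall, and the gains must be high enough.

With reversible thrust, every such reference is followed from any position, any attitude and any velocity in a prescribed ball, whatever the stall behaviour of the wing. The ultimate error is $O(\Omega^{-2})$, where $\Omega$ bounds the angular velocity. For some stalling aircraft, no controller with bounded speed and thrust can improve this order, even with an exact model. If the reference can be flown below the stall with some margin and a one-bit stall warning is available, the error converges exponentially to zero. This convergence persists under thrust limits when the initial velocity is close to the reference velocity.

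## 1. Introduction

A path following autopilot has two tasks. Guidance determines the acceleration that brings the aircraft to the path. Attitude and thrust control must then produce this acceleration. The second task is the harder one. The required attitude depends on the lift and drag characteristics and on the air-velocity, and on a small aircraft both are poorly known.

Kai, Hamel and Samson [1] treat the two tasks together, for paths that need not be trim trajectories. Their design, like those of [2,3], uses a special family of aerodynamic forces for which the required attitude has a closed form. It needs the coefficients of this model and the air-velocity vector. Their convergence theorem assumes that seven closed-loop quantities stay away from zero. They identify aerodynamic uncertainty as the principal obstacle to robust design, and they note that their model does not describe stall.

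Stall changes the nature of the problem. Pucci [4,5] showed for planar motion that an attitude producing a given acceleration exists under a symmetry condition. He also showed that this attitude can be multiple and can jump along a smooth reference, so that perfect tracking may be impossible.

Another line of work replaces model knowledge by measurements. Incremental inversion of accelerometer data performs very well in flight [6,7,8], as do related acceleration-based and model-free designs [9,10]. Incremental inversion still needs an estimate of the effect of each input. Stability analyses such as [11] require this estimate to be close to the true effect, which vanishes and changes sign at stall. Adaptive designs such as [12] use a parametrized force model and an airflow sensor. We know of no previous nonlocal convergence theorem that covers unknown characteristics with stall and unknown wind.

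This paper provides one. The key observation is that, in suitable axes, attitude control splits into three scalar problems in triangular form. Each is a search for a zero of a function of one angle. The zero is known to exist, and the sign of the function is measured, so the required attitude never has to be calculated. Under the assumptions H0–H2 and R below, and for high enough gains, this yields the following results.

- With reversible thrust and a prescribed bound on the initial speed, the ultimate position error is $O(\Omega^{-2})$ for arbitrary stall characteristics (Theorem 1). Nothing is assumed about the closed-loop trajectory.
- In the same setting, the error converges exponentially to zero in two cases (Theorem 2). In the first, all equilibrium attitudes along the reference are uniformly nondegenerate, and no air data is used. This covers the lift and drag model of [1] with unknown coefficients. In the second, the reference is flyable below the stall with a margin, and a stall warning is used.
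- In the second case the thrust may be limited, for instance to positive values smaller than the weight. The initial position and attitude remain arbitrary, but the initial velocity must be close to the reference velocity (Theorem 3).
- For some aircraft in the class, the order $\Omega^{-2}$ is optimal among all flights with bounded speed and thrust (Theorem 4). For these aircraft, knowing the model gains at most a constant factor.

Several ingredients are known. Accelerometer feedback for turn coordination and load factor control is classical [13], and so are sliding modes [14,15]. Solving the lateral force balance before the longitudinal one is usual in model-based inversion [16,7]. The intermediate value argument that gives an equilibrium pitch angle is Pucci's [4,5], and Theorem 4 quantifies his obstruction. The guidance law is of the proximate time-optimal type [17].

Section 2 introduces the aircraft model. Section 3 presents the controller, three propositions and the three main theorems, and applies them to two cases. Section 4 deals with large initial speeds, the lower bound, and torque control. Section 5 concludes. The proofs are in the appendices.

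## 2. Control model

### 2.1 Notation

We mostly follow [1]. Physical units are fixed once and for all.

- $p$ and $v$ are the position and velocity of the center of mass in an inertial frame, and $g$ is the gravitational acceleration.
- $(\imath,\jmath,k)$ is the right-handed body frame. The thrust is along $\imath$, and $\jmath$ points along the right wing. The angular velocity is $\omega$.
- $v_w(t)$ is the wind velocity and $v_a=v-v_w$ is the air-velocity. The body coordinates of $v_a$ are $x=(x_1,x_2,x_3)$.
- The flight is *balanced* when $x_2=0$. The attack angle $\alpha$ is the polar angle of $(x_1,x_3)$.
- $\Pi_\imath$ is the projection on the plane orthogonal to $\imath$.
- $\mathrm{sat}^\mu(r)=\mathrm{sgn}(r)\min(|r|,\mu)$ and $\mathrm{dz}(r)=\mathrm{sgn}(r)\min\big(1,\max(0,|r|-1)\big)$.

### 2.2 Aerodynamic forces

The aerodynamic force per unit mass is
$$F=\phi_1(t,x)\,\imath+\phi_2(t,x)\,\jmath+\phi_3(t,x)\,k .$$
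The function $\phi$ and the wind are unknown. We assume the following.

**H0.** The function $\phi$ is $C^1$, and $|\phi|+|\partial_t\phi|+|\partial_x\phi|\le L(|x|)$ for a nondecreasing function $L$. The wind is Lipschitz, and $|v_w|+|\dot v_w|\le W$.

**H1.** The side force opposes sideslip: $x_2\,\phi_2(t,x)<0$ whenever $x_2\neq0$.

**H2.** An axial airflow creates no normal force: $\phi_3(t,x_1,0,0)=0$ for all $x_1\in\mathbb R$.

The lift curve may therefore have any number of peaks and may differ for positive and negative attack angles. It may depend on the airspeed in any smooth way and may drift with time.

H2 is the key condition in the existence proof of [5]. It holds when the airframe is symmetric about its zero-lift plane and the thrust axis lies in this plane. A cambered wing with thrust along its zero-lift line generally satisfies H2 only for $x_1\ge0$. This weaker property suffices for Theorem 3.

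### 2.3 Body dynamics

With $T$ the thrust per unit mass, the equations of motion are
$$\dot p=v,\qquad \dot v=g+f,\qquad f:=F+T\imath,\qquad \tfrac{d}{dt}(\imath,\jmath,k)=\omega\times(\imath,\jmath,k). \tag{1}$$
As in [1], the inputs are $T$ and $\omega$. The controller measures $p$, $v$, the attitude, and the accelerometer output $f$. It thus has access to the current value of $F=f-T\imath$.

## 3. Control

### 3.1 Objectives and useful relations

Let $q(s)$ be a path parametrized by arc length and $v^*$ the desired speed. Set
$$p_r(t)=q(s_0+v^*t),\qquad \tilde p=p-p_r,\qquad \tilde v=v-\dot p_r,\qquad f_r=\ddot p_r-g,$$
with $s_0$ arbitrary. Then $|\tilde p|$ bounds the distance to the path and $|\tilde v|$ bounds the speed error. No projection on the path is needed, so the path may cross itself. All results hold for any reference $p_r$, at constant speed or not, that satisfies the following assumption.

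**R.** The reference $p_r$ is $C^3$, its first three derivatives are bounded by $B$, and it avoids free fall: $|f_r|\ge f_0>0$.

We now describe the balanced attitudes that produce a given specific force $f$. For a triple $(t,v_a,f)$ with $v_a\times f\ne0$, set
$$V=|v_a|,\quad f_\parallel=\frac{f\cdot v_a}{V},\quad f_\perp=\frac{|f\times v_a|}{V},\quad x_\alpha=V(\cos\alpha,0,\sin\alpha).$$
By H1 and continuity, the side force vanishes in balanced flight. Hence $\jmath=\pm v_a\times f/|v_a\times f|$. We call the sign $+$ upright and the sign $-$ inverted. The force balance along $k$ reads $E^\pm(\alpha)=0$, where
$$E^\pm(\alpha):=\phi_3(t,x_\alpha)-f_\parallel\sin\alpha\pm f_\perp\cos\alpha . \tag{2}$$
In the upright case, the balance along $\imath$ requires the thrust
$$T^+(\alpha):=f_\parallel\cos\alpha+f_\perp\sin\alpha-\phi_1(t,x_\alpha).$$

Fix an attack angle limit $\alpha_s\in(0,\pi/4]$, finite thrust limits $T_{\min}<T_{\max}$, and $\epsilon>0$. A triple with $|v_a\times f|\ge\epsilon$ is called

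- *$\epsilon$-regular* if $|E^\pm|+|\partial_\alpha E^\pm|\ge\epsilon$ for all $\alpha$ and both signs;
- *$\epsilon$-flyable* if $\partial_\alpha E^+\le-\epsilon$ on $[0,\alpha_s]$, $E^+(\alpha_s)\le-\epsilon$, and $T^+(\alpha^*)\in[T_{\min},T_{\max}]$.

Here $\alpha^*$ is the unique zero of $E^+$ in $(0,\alpha_s)$, which exists because $E^+(0)=f_\perp>0$.

The reference is called $\epsilon$-regular, or $\epsilon$-flyable, if this property holds for all triples such that
$$|v_a-(\dot p_r(t)-v_w(t))|\le\epsilon,\qquad |f-f_r(t)|\le\epsilon .$$
Flyability means that the reference can be flown with a margin in the ordinary way: balanced, unstalled and with admissible thrust. It places no condition on the aerodynamics beyond $\alpha_s$. The controller uses neither $E^\pm$ nor $\alpha^*$.

### 3.2 Control design

The design has three stages: guidance, thrust and attitude control, and an optional stall recovery.

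#### 3.2.1 Desired specific force (guidance)

Choose an acceleration bound $\mu\in(0,f_0/4]$, an approach speed $V_1>0$, and a bandwidth $\lambda\ge\lambda_1:=\max(2,\mu/V_1)$. Define
$$\eta(y)=\mathrm{sgn}(y)\min\Big(\frac{\lambda|y|}{8},\ \sqrt{\frac{\mu|y|}{8}},\ V_1\Big).$$
In inertial coordinates $i=1,2,3$, set
$$\sigma_i=\tilde v_i+\eta(\tilde p_i),\qquad u_i=-\mathrm{sat}^\mu(\lambda\sigma_i),\qquad f^*=f_r+u . \tag{3}$$
Then $|f^*|\ge f_0/2$, and $\dot{\tilde v}=u+d$, where $d:=f-f^*$ is the force error.

When the equilibrium attitude jumps, $d$ cannot be kept small at every instant. The next proposition shows that a small time average is enough.

**Proposition 1.** *Suppose that $\lambda\int_I|d|\,dt\le\mu/24$ for every interval $I\subset[0,t_f)$ of length at most $1/\lambda$. Then, on $[0,t_f)$,*
$$|\tilde v_i(t)|\le\max(|\tilde v_i(0)|,V_1)+2\mu/\lambda . \tag{4}$$
*If $t_f=\infty$, then after a finite time*
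$$|\tilde p|\le14\mu/\lambda^2,\qquad|\tilde v|\le4\mu/\lambda . \tag{5}$$
*If moreover $d=0$ after a finite time, then $\tilde p$ and $\tilde v$ converge exponentially to zero.*

#### 3.2.2 Thrust and attitude control

Define the measured quantities
$$n=\frac{f^*}{|f^*|},\qquad b=\frac{n\times\jmath}{|n\times\jmath|},\qquad e=k\cdot(F-f^*).$$
The control law is
$$T=\imath\cdot(f^*-F), \tag{6}$$
$$\omega=\omega_b\,b+\omega_n\,n+\omega_j\,\jmath,\qquad
\begin{cases}\omega_b=K\,\mathrm{sgn}(\jmath\cdot n),\\ \omega_n=K\,\mathrm{sgn}(\jmath\cdot F),\\ \omega_j=K\,\mathrm{sgn}(e)+K'\,\mathrm{dz}(e/\delta).\end{cases} \tag{7}$$
The gains are $K=\kappa\lambda$ and $K'=\kappa'\lambda$, and $\delta\in(0,1]$. Thus
$$|\omega|\le\Omega:=(3\kappa+\kappa')\lambda .$$

The first term in (7) banks the aircraft until the wing axis is orthogonal to the desired force. The second turns the aircraft about this force until the side force vanishes. The third pitches up when lift is lacking and down when it is in excess.

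The choice of axes makes the system triangular. A rotation about $n$ does not change $\jmath\cdot n$, and a rotation about $\jmath$ changes neither $\jmath\cdot n$ nor the sideslip velocity.

The axis $b$ is undefined when $\jmath=\pm n$. If this happens at $t=0$, we first apply $\omega=K\imath$ for a time $1/K$. Appendix B shows that it does not happen afterwards.

Solutions are those of the differential inclusion obtained by setting $\mathrm{sgn}(0)=[-1,1]$ in the three relays of (7). They exist locally because the right-hand side is upper semicontinuous with compact convex values [14]. Our statements hold for all solutions, including those that slide on a repelling switching surface.

#### 3.2.3 Stall recovery

The law (7) alone may settle on a post-stall equilibrium. To select the unstalled one, we use a binary warning that is off exactly when $\alpha\in[0,\alpha_s]$.

At each instant $t_0\in\{1/\lambda,2/\lambda,\dots\}$, a *recovery* is launched if the warning is on or $|e|>\delta$. It makes two temporary changes to (7).

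1. On $[t_0,t_0+1/K]$, the rate $\omega_n$ is held at $K$ if $\jmath\cdot F\ge0$ at time $t_0$, and at $-K$ otherwise.
2. From $t_0+8/K$, the rate $\omega_j$ is held at $-K$ until the warning is off, and at the latest until $t_0+21/K$.

We take $\kappa>21$, so that recoveries do not overlap.

#### 3.2.4 Convergence properties

The next two propositions hold for any Lipschitz command $f^*$ and any $\lambda\ge1$. They can thus be combined with other guidance laws. Call a solution *$M$-bounded* on $[0,t_f)$ if, on this interval,
$$|v_a|\le M,\quad|\dot v_a|\le M,\quad 1/M\le|f^*|\le M,\quad|\dot f^*|\le M\lambda .$$

**Proposition 2.** *Assume H0–H2 and apply (6)–(7), with or without recoveries. There is a constant $C$, depending only on $M$ and $L(M)$, with the following property. If $\kappa\ge C$, every solution that is $M$-bounded on $[0,t_f)$ satisfies*
$$\lambda\int_I|d|\,dt\le C\Big(\delta+\frac1{\kappa\delta}+\frac{\kappa}{\kappa'\delta}\Big) \tag{8}$$
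*on every interval $I\subset[0,t_f)$ of length at most $1/\lambda$.*

**Proposition 3.** *Assume H0–H2 and apply (6)–(7). Let $\delta\le\epsilon/(3M)$, and let $\kappa$ exceed a threshold that depends only on $M$, $L(M)$ and $\epsilon$. Consider a solution that is $M$-bounded on $[0,t_f)$.*

*(a) Suppose that recoveries are disabled, $t_f=\infty$, and $(t,v_a,f^*)$ is $\epsilon$-regular for $t\ge t_*$. Then $x_2=0$ and $d=0$ after a finite time.*

*(b) Suppose that recoveries are enabled and $(t,v_a,f^*)$ is $\epsilon$-flyable on $[t_*,t_f)$. Then, on $[t_*+3/\lambda,t_f)$,*
$$x_2=0,\qquad d=0,\qquad\alpha=\alpha^*\in(0,\alpha_s),\qquad T\in[T_{\min},T_{\max}]. \tag{9}$$
*Part (b) needs H2 only for $x_1\ge0$, and it also holds when (6) is clipped to $[T_{\min},T_{\max}]$.*

In the theorems, *for high enough gains* means that $\delta$ is chosen small enough, then $\kappa$ large enough, and then $\kappa'$ large enough. The thresholds depend only on $L,W,B,f_0,\mu,V_1$ and on the numerical bounds in the statement. They do not otherwise depend on $\phi$, the wind or the reference. They do not depend on $\lambda$.

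**Theorem 1 (Arbitrary stall).** *Assume H0–H2 and R, and let $V_0>0$. Apply (3), (6) and (7), with the thrust unrestricted in sign, with or without recoveries. For high enough gains and every $\lambda\ge\lambda_1$, the following holds for every initial position, every initial attitude, and $|\tilde v(0)|\le V_0$.*

*Solutions are complete. The speed and the thrust are bounded independently of $\lambda$ and of the initial position. After a finite time (5) holds, and in particular*
$$|\tilde p|\le\frac{14\mu(3\kappa+\kappa')^2}{\Omega^2}.$$

**Theorem 2 (Convergence).** *In the setting of Theorem 1, let $\mu\le\epsilon/2$, and suppose that one of the following holds:*

*(a) the reference is $\epsilon$-regular and recoveries are disabled;*

*(b) the reference is $\epsilon$-flyable and recoveries are enabled.*

*For high enough gains, the flight is balanced after a finite time, and $\tilde p$ and $\tilde v$ converge exponentially to zero. In case (b), (9) holds after a finite time.*

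**Theorem 3 (Limited thrust).** *Assume H0, H1, R, and H2 for $x_1\ge0$. Let the reference be $\epsilon$-flyable, and choose $\mu\le\epsilon/2$ and $V_1\le\epsilon/4$. Apply (3) and (7) with recoveries, and clip (6) to $[T_{\min},T_{\max}]$. For high enough gains and large enough $\lambda$, the following holds for every initial position, every initial attitude, and $|\tilde v(0)|\le\epsilon/4$.*

*Solutions are complete, (9) holds for all $t\ge3/\lambda$, and $\tilde p$ and $\tilde v$ converge exponentially to zero.*

### 3.3 Application to particular cases

#### 3.3.1 The model of Kai, Hamel and Samson

In [1],
$$mF=-(c_0x_1\imath+\bar c_0x_3k)|x|+x_2\,O(v_a).$$
H2 holds for this model. The conditions on $\phi$ in H0 and H1 hold if the last term is $C^1$ in body coordinates and $\jmath\cdot O<0$ for $x_2\ne0$. This is the case for the example $O=-c_0|v_a|\jmath$ given there. Relation (2) becomes
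$$E^\pm=-\big(\bar c_0V^2/m+f_\parallel\big)\sin\alpha\pm f_\perp\cos\alpha,$$
so that $|E^\pm|+|\partial_\alpha E^\pm|\ge f_\perp$. The reference is therefore $\epsilon$-regular for some $\epsilon>0$ as soon as
$$\inf_t|(\dot p_r-v_w)\times f_r|>0 .$$
In still air, this is the condition behind Assumption A1 of [1].

Under this condition, Theorem 2(a) gives convergence along non-trim paths in a variable wind, without knowledge of $c_0$, $\bar c_0$ or $v_a$. Assumption A2 of [1] and the closed-loop assumptions of its Theorem 1 are not needed.

#### 3.3.2 A stalling wing on a horizontal circuit

Consider a closed horizontal path flown at constant speed $V$ in still air. Let $\phi$ be time-invariant, and write $\phi_3(x_\alpha)=-V^2c_N(\alpha)$. Here $f_\parallel=0$. By compactness, the reference is $\epsilon$-flyable for some $\epsilon>0$ if
$$c_N'>0\ \text{ on }[0,\alpha_s],\qquad \max_t|f_r|\cos\alpha_s<V^2c_N(\alpha_s),$$
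and the required thrust lies strictly between its limits. Theorems 2(b) and 3 then apply, however many post-stall equilibria there are.

## 4. Complementary issues

### 4.1 Arbitrary initial speeds

Suppose that the aerodynamic force is dissipative, in the sense that $x\cdot\phi(t,x)\le-c|x|^3$ with $c>0$. With $T=0$ and any attitude,
$$\tfrac d{dt}|v_a|\le|g|+W-c|v_a|^2 .$$
Hence $|\tilde v|$ falls below $V_0:=\sqrt{(|g|+W)/c}+W+B+1$ in finite time. If the aircraft glides until then and the controller is engaged at that instant, the ultimate bounds of Theorem 1 and the convergence in Theorem 2 hold from every initial state.

### 4.2 The accuracy limit imposed by stall

In this subsection and in Appendix E, the air is still, and $\alpha\in[0,\pi/2]$ denotes the angle between $v$ and the line $\mathbb R\imath$. Suppose that
$$\Pi_\imath F=-\bar c(\alpha)\,|v|\,\Pi_\imath v, \tag{10}$$
with $\bar c$ positive and Lipschitz. We say that the aircraft *stalls* if the function $\Lambda(\alpha):=\bar c(\alpha)\tan\alpha$ is not nondecreasing on $[0,\pi/2)$.

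An example is the axisymmetric law $\phi=-|x|(c_0x_1,\bar c\,x_2,\bar c\,x_3)$, where $\bar c$ is a smooth positive function of $\cos^2\alpha$ that drops steeply at some angle. It stalls and satisfies H0–H2.

**Theorem 4 (Lower bound).** *Consider a stalling aircraft that satisfies H0 and (10). There is a horizontal constant-speed reference satisfying R with the following property. For all $\bar V,\bar T>0$ there is $c_*>0$ such that, for every $\Omega\ge1$, every solution of (1) with $|v|\le\bar V$, $|T|\le\bar T$ and $|\omega|\le\Omega$ satisfies*
$$\limsup_{t\to\infty}|\tilde p(t)|\ge c_*/\Omega^2 .$$

This bound applies to all inputs, including those computed in advance from the exact model. Like Theorem 1, it concerns the error relative to the timed reference $p_r$. The speed and thrust in Theorem 1 are bounded independently of $\lambda$, so the two theorems give the same order as $\Omega\to\infty$.

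### 4.3 From angular velocity to control torque

The angular velocity (7) is discontinuous. We show that Theorem 1 also holds for the full rigid body, with a continuous torque. In body coordinates, let
$$J\dot\omega=-\omega\times J\omega+\Gamma+\Gamma_a,\qquad|\Gamma_a|\le L(|v_a|)(1+|\omega|^2).$$
The inertia matrix $J$ and the aerodynamic torque $\Gamma_a$ are unknown.

The controller now carries a virtual frame $(\imath_c,\jmath_c,k_c)$, initially equal to the body frame. It evaluates (6)–(7) with the virtual axes and the measured force $F$. The virtual frame rotates with the resulting angular velocity $\omega_c$. The applied torque is
$$\Gamma=-k_a(\omega-k_b\,\xi),\qquad \xi=\tfrac12(\imath\times\imath_c+\jmath\times\jmath_c+k\times k_c). \tag{11}$$

**Theorem 5 (Torque control).** *In the setting of Theorem 1, suppose that H1 holds uniformly in time: for all $r,M>0$, $|\phi_2|$ is bounded away from zero on $\{t\ge0,\ |x|\le M,\ |x_2|\ge r\}$. Fix bounds on $J$, $J^{-1}$ and $|\omega(0)|$, and let the torque be unconstrained. For high enough gains and every $\lambda\ge\lambda_1$, the conclusions of Theorem 1 hold with (11), provided that $k_b$ and then $k_a$ are large enough. Here $\Omega$ is the bound on $|\omega_c|$.*

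## 5. Concluding remarks

Under two qualitative properties of the aerodynamic force, path following requires neither the lift and drag curves nor the air-velocity. Convergence is exact along regular references and, with a stall warning, along flyable ones. When the reference forces the wing through a stall, the same law attains the best order of accuracy that can be guaranteed over the class.

The gain thresholds are conservative, and no simulation or flight test is reported. As in [1], the aerodynamic force is taken to be independent of the angular velocity, the thrust and the control surface deflections. Exact convergence is proved with the angular velocity as input, whereas the torque-level result gives an ultimate bound. Model-free convergence from every initial velocity with limited positive thrust remains open.

## Appendix A. Proof of Proposition 1

Fix a coordinate, drop its index, and write $y=\tilde p_i$ and $\rho=\mu/24$. The hypothesis gives
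$$\int_s^t|d|\le\rho\,(t-s+1/\lambda).$$
The one-sided derivatives of $\eta$ satisfy
$$0\le\eta'\le\lambda/8,\qquad\eta'|\eta|\le\mu/8. \tag{A.1}$$
Almost everywhere, $\dot\sigma=u+d+\eta'(y)(\sigma-\eta(y))$.

*Velocity bound.* Suppose that $\tilde v\ge V_1+\mu/\lambda$ on $[s,t]$. Then $u=-\mu$ there, and
$$\tilde v(t)\le\tilde v(s)-(\mu-\rho)(t-s)+\rho/\lambda. \tag{A.2}$$
Together with the symmetric inequality, this proves (4).

*Capture of $\sigma$.* If $\lambda\sigma>\mu$ for all time, then (A.2) holds again and $\tilde v\to-\infty$. This contradicts $\tilde v=\sigma-\eta>-V_1$. The case $\lambda\sigma<-\mu$ is symmetric. Hence $\lambda|\sigma|\le\mu$ at some instant.

On any later interval where $\mu\le\lambda|\sigma|\le2\mu$, (A.1) gives
$$\tfrac d{dt}|\sigma|\le-\mu+\mu/4+\mu/8+|d| .$$
So $\lambda|\sigma|$ cannot exceed $\mu+\rho<2\mu$. From then on $|u|\ge\lambda|\sigma|/2$, and
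$$\tfrac d{dt}|\sigma|\le-\tfrac{3\lambda}8|\sigma|+\tfrac\mu8+|d| .$$
Integrating over successive intervals of length $1/\lambda$ yields
$$\limsup_{t\to\infty}\lambda|\sigma|\le\frac\mu3+\frac{\rho}{1-e^{-3/8}}\le\frac\mu2 .$$

*Position bound.* After a finite time, $|\sigma|\le2\mu/(3\lambda)$. We have $\dot y=-\eta(y)+\sigma$, and $|\eta(y)|\ge\mu/\lambda$ when $|y|\ge8\mu/\lambda^2$. Hence $|y|\le8\mu/\lambda^2$ after a finite time. Then $\eta(y)=\lambda y/8$ and $|\tilde v|\le2\mu/\lambda$. Combining the three coordinates gives (5).

In this final regime $u=-\lambda\sigma$. When $d=0$, we obtain $\ddot y+\lambda\dot y+\lambda^2y/8=0$, which is exponentially stable. ∎

## Appendix B. Proof of Proposition 2

In this appendix and the next we use $\lambda t$ as the time variable. The gains become $\kappa$ and $\kappa'$, and recoveries start at integer times. Since $\lambda\ge1$, the rates $|\dot v_a|$ and $|\dot f^*|$ are at most $M$, and $|\partial_t\phi|\le L:=L(M)$. In particular $|\dot n|\le M^2$.

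The symbols $C$ and $O(1)$ denote quantities bounded in terms of $M$ and $L$ only. Differential relations hold almost everywhere.

**Step 1: bank.** Take $\kappa\ge2M^2$. If the preliminary roll is needed, it turns $\jmath$ by one radian while $n$ turns by at most half a radian. It therefore ends with $\jmath\ne\pm n$.

Write $\jmath\cdot n=\sin\varphi$ with $|\varphi|<\pi/2$. Since $\jmath\times n=-\cos\varphi\;b$, and $b$ is orthogonal to $n$ and $\jmath$,
$$\cos\varphi\;\dot\varphi=\omega\cdot(\jmath\times n)+\jmath\cdot\dot n=-\omega_b\cos\varphi+\jmath\cdot\dot n .$$
Moreover $|\jmath\cdot\dot n|\le M^2\cos\varphi$, because $\dot n\perp n$. Thus $|\varphi|$ decreases at a rate of at least $\kappa/2$ until it vanishes. The axis $b$ stays well defined, and $\jmath\cdot n=0$ for $t\ge5/\kappa$. From then on $\omega_b=\jmath\cdot\dot n=O(1)$.

For $t\ge5/\kappa$ the frame $(b,\jmath,n)$ is orthonormal, with $b=n\times\jmath$. Write
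$$v_a=V_b\,b+V_j\,\jmath+V_n\,n,\qquad\imath=\cos\theta\;b+\sin\theta\;n,\qquad k=\sin\theta\;b-\cos\theta\;n .$$
We have
$$\dot\jmath=\omega_nb-\omega_bn,\qquad \dot b=\dot n\times\jmath-\omega_n\jmath,\qquad k\cdot\tfrac{d}{dt}\imath=-\omega_j .$$
It follows that
$$\dot V_b=-\omega_nV_j+O(1),\quad\dot V_j=\omega_nV_b+O(1),\quad\dot V_n=O(1),\quad\dot\theta=\omega_j+O(1). \tag{B.1}$$
Furthermore $e=E(t,\theta)$, where
$$E(t,\theta):=\phi_3\big(t,\ V_b\cos\theta+V_n\sin\theta,\ V_j,\ V_b\sin\theta-V_n\cos\theta\big)+|f^*|\cos\theta . \tag{B.2}$$
These relations use neither H2 nor the thrust law, and they remain valid during recoveries.

With the thrust (6) we get $d=e\,k+\phi_2\,\jmath$. Since $\phi_2$ vanishes when $x_2=V_j=0$,
$$|d|\le|e|+L|V_j| . \tag{B.3}$$
At all times, including $t<5/\kappa$, we also have $|d|\le C$.

**Step 2: sideslip.** Let $I\subset[5/\kappa,\infty)$ be an interval of length at most one. Outside recoveries, H1 gives $-\omega_nV_j=\kappa|V_j|$, so that
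$$\dot V_b=\kappa|V_j|+O(1).$$
The interval $I$ meets at most two recoveries. Their total length is at most $42/\kappa$, and during them $\dot V_b\ge\kappa|V_j|-C\kappa$. Integrating over $I$ and using $|V_b|\le M$ gives
$$\int_I|V_j|\le C/\kappa . \tag{B.4}$$

**Step 3: pitch.** By (B.1), the function $E$ is $C$-Lipschitz in $\theta$ and $C\kappa$-Lipschitz in $t$. Also $|\dot V_j|\le C\kappa$. Divide $I$ into at most $2/\ell$ windows of length at most
$$\ell:=\delta/(C_1\kappa),$$
where $C_1\ge1$ is a large enough constant depending on $M$ and $L$. A window starting at $t_0$ is *good* if it meets no recovery and $L|V_j(t_0)|\le\delta/2$.

The windows that meet a recovery have total length at most $C/\kappa$. If $L|V_j(t_0)|>\delta/2$, then $L|V_j|\ge\delta/4$ throughout the window, by the choice of $C_1$. By (B.4), such windows have total length at most $C/(\kappa\delta)$.

Now consider a good window, and set $E_0=E(t_0,\cdot)$. There are two angles $\theta_0$ and $\theta_0+\pi$ at which the last argument of $\phi_3$ in (B.2) vanishes. At both of them, H2 gives $|\phi_3|\le L|V_j(t_0)|\le\delta/2$. The term $|f^*|\cos\theta$ takes opposite values at these two angles. Hence $E_0\le\delta/2$ at one of them and $E_0\ge-\delta/2$ at the other. By the intermediate value theorem, the open $2\pi$-periodic set
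$$U=\{\theta\in\mathbb R:\ |E_0(\theta)|<3\delta/4\}$$
is not empty.

Isolate the fast part of the pitch motion by setting
$$\vartheta(t)=\theta(t_0)+\kappa'\int_{t_0}^t\mathrm{dz}(e/\delta)\,ds .$$
On the window, $|\theta-\vartheta|\le C\kappa\ell$. By the choice of $C_1$,
$$|e(t)-E_0(\vartheta(t))|\le\delta/8 . \tag{B.5}$$
We will only use the weaker bound $\delta/4$. It implies that $\dot\vartheta=0$ when $\vartheta\in U$. It also implies that, elsewhere, $\dot\vartheta$ is zero or has the sign of $E_0(\vartheta)$.

The set of times at which $\vartheta\in U$ is thus both open and closed in the window. So either $\vartheta$ is constant, or it stays in one connected component of $\mathbb R\setminus U$. Such a component has length less than $2\pi$, and $E_0$ has constant sign on it. In both cases $\vartheta$ is monotone and varies by at most $2\pi$.

Since $|\dot\vartheta|=\kappa'$ whenever $|e|\ge2\delta$, the time spent with $|e|\ge2\delta$ in a good window is at most $2\pi/\kappa'$. Summing over all windows gives
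$$\int_I|e|\le2\delta+\frac{C}{\kappa\delta}+\frac{C}{\ell\kappa'} .$$
Combine this with (B.3) and (B.4). The initial interval $[0,5/\kappa]$ contributes at most $C/\kappa$. This proves (8). ∎

## Appendix C. Proof of Proposition 3

Constants may now also depend on $\epsilon$. We work in the rescaled time, after $\max(t_*,5/\kappa)$.

**Sideslip.** The quantity $r=(V_b^2+V_j^2)^{1/2}=|n\times v_a|$ is at least $\epsilon/M$. Write $(V_b,V_j)=r(\cos\psi,\sin\psi)$. By (B.1),
$$\dot\psi=\omega_n+O(1).$$
Under (7), H1 gives $\omega_n=-\kappa\,\mathrm{sgn}(\sin\psi)$. Take $\kappa$ at least twice the bound on the $O(1)$ term. Then, from any value other than $\pi$ modulo $2\pi$, the angle $\psi$ reaches $0$ within a time $2\pi/\kappa$ and stays there.

**Pitch.** Suppose that $\psi\equiv0$ or $\psi\equiv\pi$ on an interval. Then $x_2=0$, and $V_b=\pm|n\times v_a|$ has derivative $O(1)$.

Let $\gamma$ be the polar angle of $(V_b,V_n)$. Then $\dot\gamma=O(1)$ and $\alpha=\theta-\gamma$. Also $|f^*|\cos\gamma=\pm f_\perp$ and $|f^*|\sin\gamma=f_\parallel$. Substituting in (B.2) gives $e=E^\pm(\alpha)$, evaluated at the triple $(t,v_a,f^*)$, with the sign $+$ when $\psi\equiv0$. Consequently
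$$\dot\alpha=\omega_j+O(1),\qquad\dot e=\partial_\alpha E^\pm\;\omega_j+O(1). \tag{C.1}$$
Under (7), whenever $e\ne0$, the rate $\omega_j$ has the sign of $e$ and $|\omega_j|\ge\kappa$.

**Proof of (a).** After a finite time, $\psi$ is constant and equal to $0$ or $\pi$. If $e$ vanishes identically from then on, (B.3) gives the claim.

Otherwise, suppose that $e(t_1)>0$ at some later time $t_1$. The opposite sign is treated in the same way. As long as $e>0$, we have $\dot\alpha\ge\kappa/2$. By H2, $E^\pm(0)=\pm f_\perp$ and $E^\pm(\pi)=\mp f_\perp$. So $E^\pm$ is negative at all times at one of these two fixed angles. Hence $e$ has a first zero $t_2>t_1$.

While $|e|\le\epsilon/2$, regularity gives $|\partial_\alpha E^\pm|\ge\epsilon/2$, and by continuity this derivative keeps its sign. If it were positive at $t_2$, then (C.1) would give $\dot e\ge\epsilon\kappa/2-C>0$ just before $t_2$. This is impossible, so the derivative is negative.

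After $t_2$, and as long as $|e|\le\epsilon/2$, (C.1) then gives $\frac d{dt}|e|<0$ wherever $e\ne0$. Thus $e\equiv0$ after $t_2$, and $d\equiv0$ by (B.3).

**Proof of (b).** Call the state *nominal* if $\psi=0$ and $\alpha\in[0,\alpha_s]$.

*A nominal state stays nominal under (7).* Indeed $E^+(0)=f_\perp\ge\epsilon/M$ and $E^+(\alpha_s)\le-\epsilon$. By (C.1), $\dot\alpha$ points inward near both ends of the interval. Moreover $\frac d{dt}|e|\le-\epsilon\kappa/2$ when $e\neq0$. So $e$ reaches zero within a time $C/\kappa$ and stays there. We take $\kappa$ large enough that $(21+C)/\kappa<1$.

*A recovery launched at $t_0$ ends in a nominal state.* If $\jmath\cdot F\ge0$ at $t_0$, we may take $\psi(t_0)\in[-\pi,0]$. The first phase increases $\psi$ by an amount between $1/2$ and $3/2$, so it ends with $\psi\in[-\pi+\frac12,\frac32]$. The other case is symmetric. Hence $\psi=0$ by time $t_0+8/\kappa$.

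In the second phase $\dot\alpha\le-\kappa/2$. So $\alpha$ enters $[0,\alpha_s]$, modulo $2\pi$, within a time $4\pi/\kappa<13/\kappa$. The state is then nominal, and $e=0$ before $t_0+1$. No further recovery is launched.

*Conclusion.* Let $t_0$ be the first integer not smaller than $\max(t_*,1)$. If a recovery is launched at $t_0$, the previous paragraph applies.

Otherwise $\alpha(t_0)\in[0,\alpha_s]$ and $|e(t_0)|\le\delta$. On $[0,\alpha_s]$ we have $E^+\le f_\perp$. Since $\alpha_s\le\pi/4$,
$$E^-=E^+-2f_\perp\cos\alpha\le(1-\sqrt2)\,\epsilon/M<-\delta .$$
Therefore $\psi(t_0)\ne\pi$, and so $\psi(t_0+1)=0$. At time $t_0+1$, either a recovery is launched or the state is already nominal.

In all cases the state is nominal, with $e=0$, from time $t_0+2\le t_*+3$ on. Then $\alpha=\alpha^*$, and (6) equals $T^+(\alpha^*)\in[T_{\min},T_{\max}]$. Clipping is therefore inactive, and $d=0$. The attitude analysis did not use the thrust law, and it used H2 only at $\alpha=0$. ∎

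## Appendix D. Proofs of Theorems 1, 2 and 3

**A bound on $|\tilde v|$ implies $M$-boundedness.** Suppose that $|\tilde v|\le S$ on an interval $[0,t_f)$. Then
$$|v_a|\le S+B+W,\qquad f_0/2\le|f^*|\le B+|g|+2\mu .$$
Hence $F$, $T$, $\dot{\tilde v}$ and $\dot v_a$ are bounded independently of the gains and of $\lambda$, whether or not the thrust is clipped.

The derivative $\dot u_i$ vanishes unless $\lambda|\sigma_i|\le\mu$. In that case (A.1) gives $|\dot u_i|\le\lambda(|\dot{\tilde v}_i|+\mu/4)$. So the solution is $M$-bounded, with $M$ independent of $\lambda$, $\delta$, $\kappa$ and $\kappa'$.

**Theorem 1.** Take $S=\sqrt3\,(\max(V_0,V_1)+\mu)+1$ and the corresponding $M$. Choose $\delta$, then $\kappa$, then $\kappa'$, so that Proposition 2 applies and the right-hand side of (8) is at most $\mu/24$.

On the maximal interval where $|\tilde v|<S$, Proposition 1 applies, and (4) gives $|\tilde v|\le S-1$. The solution has a bounded derivative and stays away from $\jmath=\pm n$, so it can be continued. The interval is therefore $[0,\infty)$, and (5) follows. ∎

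**Theorem 2.** Choose $\delta$ and $\kappa$ so that Proposition 3 also applies. By (5), after a finite time $|\tilde v|\le4\mu/\lambda\le\epsilon$. At all times $|f^*-f_r|\le\sqrt3\mu\le\epsilon$.

The triple $(t,v_a,f^*)$ is thus eventually $\epsilon$-regular in case (a) and $\epsilon$-flyable in case (b). Proposition 3 and the last assertion of Proposition 1 give the result. ∎

**Theorem 3.** Take $S=\epsilon$, the corresponding $M$, and gains as in Proposition 3. On the maximal interval where $|\tilde v|<\epsilon$, the triple $(t,v_a,f^*)$ is $\epsilon$-flyable. Also $|\dot{\tilde v}|\le C$, with $C$ independent of $\lambda$.

For $t\le3/\lambda$ we thus have $|\tilde v|\le\epsilon/4+3C/\lambda$. For $t\ge3/\lambda$, Proposition 3(b) gives (9), and in particular $d=0$. Applying (4) from time $3/\lambda$ yields
$$|\tilde v_i|\le\epsilon/4+(3C+2\mu)/\lambda\le\epsilon/2$$
for $\lambda$ large enough. Hence $|\tilde v|\le\sqrt3\,\epsilon/2<\epsilon$ throughout, and the interval is $[0,\infty)$. Proposition 1, applied from time $3/\lambda$, gives exponential convergence. ∎

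## Appendix E. Proof of Theorem 4

**The reference.** Choose $0<\alpha_1<\alpha_2<\pi/2$ with $\Lambda(\alpha_1)>\Lambda(\alpha_2)$. Choose a speed $V$ such that $V^2\Lambda>|g|$ on $[\alpha_1,\pi/2)$. Then choose $\nu_0$ and $\nu_1$ with
$$V^2\Lambda(\alpha_2)<\nu_0<V^2\Lambda(\alpha_1),\qquad\nu_1>V^2\max_{[0,\alpha_2]}\Lambda .$$
Take a horizontal reference of speed $V$ with smooth periodic curvature, such that $\nu(t):=|f_r(t)|$ increases from $|g|$ to $\nu_1$ on a part of each period. It satisfies R, and $f_r\perp\dot p_r$.

Define
$$Q(\alpha,\nu)=\alpha-\arctan\frac{\nu}{V^2\bar c(\alpha)} .$$
This function has the sign of $V^2\Lambda(\alpha)-\nu$, and it is positive at $\alpha=\pi/2$. By compactness, $|Q|\ge q_0>0$ on the four segments
$$[\alpha_1,\tfrac\pi2]\times\{|g|\},\quad\{\alpha_1\}\times[|g|,\nu_0],\quad\{\alpha_2\}\times[\nu_0,\nu_1],\quad[0,\alpha_2]\times\{\nu_1\}.$$

**Accurate tracking forces $Q$ to be small.** Let $\zeta\in(0,1]$ and $h=\zeta/\Omega$. Suppose that $|\tilde p|\le\zeta^3/\Omega^2=\zeta h^2$ for all large $t$. The constants below do not depend on $\zeta$ or $\Omega$.

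Since $\dot{\tilde v}$ is bounded, Taylor's formula gives $|\tilde v|\le2\zeta h+Ch\le C\zeta$. Moreover
$$\Big|\int_{-h}^h\frac{h-|s|}{h^2}\,(f-f_r)(t+s)\,ds\Big|=\frac{|\tilde p(t+h)-2\tilde p(t)+\tilde p(t-h)|}{h^2}\le4\zeta . \tag{E.1}$$
The weight in this integral is nonnegative and has total mass one.

Let $a(t)$ be the angle between $\dot p_r(t)$ and the line $\mathbb R\imath(t)$. It is continuous in $t$. For $|s|\le h$ we have $|\imath(t+s)-\imath(t)|\le\zeta$ and $|v(t+s)-\dot p_r(t)|\le C\zeta$. The force $f$ is bounded, and $\Pi_\imath f=\Pi_\imath F$ is given by the Lipschitz expression (10). Hence
$$\Pi_{\imath(t)}f(t+s)=-\bar c(a(t))\,V\,\Pi_{\imath(t)}\dot p_r(t)+O(\zeta).$$

Projecting the integral in (E.1) gives
$$|\Pi_{\imath(t)}A(t)|\le C\zeta,\qquad A:=f_r+\bar c(a)V\dot p_r .$$
Since $|A|\ge|g|$, the lines $\mathbb R\imath$ and $\mathbb RA$ make an angle of at most $C\zeta$. The angle between $A$ and $\dot p_r$ is $\arctan\big(\nu/(V^2\bar c(a))\big)$. The triangle inequality for angles between lines gives
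$$|Q(a(t),\nu(t))|\le C\zeta .$$

**Contradiction.** Fix $\zeta$ with $C\zeta<q_0$. For large $t$, the continuous curve $(a(t),\nu(t))$ then avoids the four segments. Follow it while $\nu$ increases from $|g|$ to $\nu_1$.

The first segment forces $a<\alpha_1$ at the start. The second keeps $a<\alpha_1$ until $\nu=\nu_0$. The third then keeps $a<\alpha_2$ until $\nu=\nu_1$. The curve therefore ends on the fourth segment, which is a contradiction. The theorem holds with $c_*=\zeta^3$. ∎

## Appendix F. Proof of Theorem 5

Take $S$ and $M$ as in the proof of Theorem 1. The bounds used there remain valid, because $|T|\le|f^*|+|F|$. We work on the maximal interval where $|\tilde v|<S$.

**The body follows the virtual frame.** Let $\tilde\theta$ be the angle between the two frames, and fix $\theta_1\in(0,\pi/2)$. As in the proof of Proposition 4 of [1],
$$|\xi|=\sin\tilde\theta,\qquad\tfrac d{dt}\cos\tilde\theta=(\omega-\omega_c)\cdot\xi .$$

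Set $z=\omega-k_b\xi$, so that $z(0)=\omega(0)$. Choose $c_z>0$ such that the ellipsoid $\{z^\top Jz\le c_z\}$ contains $z(0)$ in its interior. Let $Z$ bound $|z|$ on this ellipsoid, and choose $k_b>(Z+\Omega)/\sin\theta_1$.

On the ellipsoid, $\omega$, $\Gamma_a$ and $\dot\xi$ are bounded independently of $k_a$. Therefore
$$\tfrac12\tfrac d{dt}(z^\top Jz)\le-k_a|z|^2+C'|z|,$$
with $C'$ independent of $k_a$. For $k_a$ large the ellipsoid is invariant. Then
$$\tfrac d{dt}\cos\tilde\theta\ge\sin\tilde\theta\,(k_b\sin\tilde\theta-Z-\Omega).$$
Since $\tilde\theta(0)=0$, it follows that $\tilde\theta\le\theta_1$.

**Estimate (8) persists.** Let $F_c$ be the aerodynamic force that the aircraft would experience in the virtual attitude. Then $|F-F_c|\le C\theta_1$. Given $\delta$ and $\kappa$, choose $\theta_1\le\delta$ so small that
$$C\theta_1\le\delta/8,\qquad C\theta_1<\inf\{|\phi_2(t,x)|:\ t\ge0,\ |x|\le M,\ |x_2|\ge1/\kappa\}.$$

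Apply Appendix B to the virtual frame. The bank analysis and (B.1) are unchanged. There are three modifications.

1. The sign of $\jmath_c\cdot F$ is opposite to that of $V_j$ whenever $|V_j|\ge1/\kappa$. Outside recoveries, this gives $-\omega_nV_j\ge\kappa|V_j|-2$. So (B.4) still holds.
2. The measured error $e$ differs from $E(t,\theta)$ by at most $\delta/8$. So (B.5) holds with $\delta/4$, which is the bound used in Step 3.
3. The force error is now $d=e\,k_c+(\jmath_c\cdot F)\jmath_c+T(\imath-\imath_c)$. So (B.3) holds with an additional term $C\delta$.

Thus (8) holds with a larger constant, which still depends only on $M$ and $L(M)$. We choose $\delta$, $\kappa$ and $\kappa'$ from this constant, then $\theta_1$, then $k_b$ and $k_a$. The proof of Theorem 1 now applies. ∎

## References

[1] J.-M. Kai, T. Hamel, C. Samson. A unified approach to fixed-wing aircraft path following guidance and control. arXiv:1803.05184, 2018.

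[2] D. Pucci, T. Hamel, P. Morin, C. Samson. Nonlinear feedback control of axisymmetric aerial vehicles. *Automatica*, 53, 2015.

[3] J.-M. Kai. Full-envelope flight control for compound vertical takeoff and landing aircraft. arXiv:2312.09629, 2023.

[4] D. Pucci. Analysis and control of aircraft longitudinal dynamics with large flight envelopes. arXiv:1608.02505, 2016.

[5] D. Pucci. On the existence of flight equilibria in longitudinal dynamics. arXiv:1909.06203, 2019.

[6] E. J. J. Smeur, M. Bronz, G. C. H. E. de Croon. Incremental control and guidance of hybrid aircraft applied to a tailsitter UAV. arXiv:1802.00714, 2018.

[7] E. Tal, S. Karaman. Global incremental flight control for agile maneuvering of a tailsitter flying wing. arXiv:2207.13218, 2022.

[8] E. Ntouros, E. J. J. Smeur. Coordinated incremental trajectory tracking of a tailsitter drone. arXiv:2607.11651, 2026.

[9] J. Wang et al. Acceleration-based control of fixed-wing UAVs for guidance applications. arXiv:2602.23821, 2026.

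[10] J. M. O. Barth et al. Model-free control algorithms for micro air vehicles with transitioning flight capabilities. *International Journal of Micro Air Vehicles*, 12, 2020.

[11] X. Wang, E.-J. van Kampen, Q. Chu, P. Lu. Stability analysis for incremental nonlinear dynamic inversion control. *Journal of Guidance, Control, and Dynamics*, 42, 2019.

[12] X. Shi et al. Adaptive nonlinear control of fixed-wing VTOL with airflow vector sensing. arXiv:2003.07558, 2020.

[13] B. L. Stevens, F. L. Lewis. *Aircraft Control and Simulation*. 2nd ed., Wiley, 2003.

[14] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.

[16] J. Hauser, R. Hindman. Aggressive flight maneuvers. *IEEE Conference on Decision and Control*, 1997.

[17] M. L. Workman, R. L. Kosut, G. F. Franklin. Adaptive proximate time-optimal servomechanisms: continuous time case. *American Control Conference*, 1987.
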